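# Sample complexity of sparse Gaussian causal models with incoherent latent variables and unknown additive interventions

Claude

*Autonomous unpublished manuscript*

## Abstract

Taeb, Gamella, Heinze-Deml and Bühlmann showed that unknown additive interventions identify an equivalence class of a sparse Gaussian causal graph even when latent confounders are perturbed too, provided that the latent effects are incoherent. Their guarantee concerns infinite data. We determine how much data is needed.

Consider $p$ observed variables, a fixed number $h$ of latent variables and a fixed number of environments. Suppose that the moral degree and the variances are bounded, that the unconfounded covariances are well conditioned with bounded row sums, and that faithfulness and heterogeneity of the interventions hold with constant margins. Let the squared incoherence be at most $\mu$, where $\mu$ lies below a constant depending on these bounds. Then the minimax number of samples per environment has order

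$$\log p+\sqrt{N\log p}+N^{2h/(2h+1)},\qquad N=p\mu^2,$$

and a polynomial-time estimator attains it. For small constant $\mu$, one confounder thus raises the cost from $\log p$ to $p^{2/3}$, and two raise it to $p^{4/5}$. If the latent perturbations are scalar and two environments differ only by such a perturbation, of constant size, the order drops to $\log p+\sqrt N$. It drops to $\log p$ if the scalars are also known exactly.

## 1 Introduction

Observational data typically determine a causal directed acyclic graph (DAG) only up to Markov equivalence (Spirtes et al., 2000). Interventions orient further edges (Hauser and Bühlmann, 2012), even if their targets are unknown (Rothenhäusler et al., 2015; Gamella et al., 2022).

An intervention with unknown targets may also reach variables that were never measured. Taeb et al. (2021) model this situation and prove that their penalized likelihood estimator, *UT-LVCE*, recovers the interventional equivalence class in two settings. In the first, the latent perturbations are arbitrary and $32\,d\,\mathrm{inc}^2<1$, where $d$ is the degree of the moral graph and $\mathrm{inc}$ is the incoherence of the latent effects. In the second, the latent perturbations are scalar and are known exactly or approximately. Both results require the sample size $n$ to dominate the dimension $p$.

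Without latent variables, a bounded-degree graph with strong signals can be learned from $O(\log p)$ samples (Kalisch and Bühlmann, 2007). This paper asks how far the guarantees of Taeb et al. can be pushed in that direction. We work under quantitative versions of their assumptions (Assumptions 1–4 below), with $\mathrm{inc}^2\le\mu$ and $N=p\mu^2$. Table 1 gives the answers.

| Information on the latent perturbations | Samples per environment |
|---|---|
| None | $\asymp\log p+\sqrt{N\log p}+N^{2h/(2h+1)}$ |
| Scalar, of unknown size† | $\asymp\log p+\sqrt N$ |
| Scalar, of known size† | $\asymp\log p$ |
| Known and diagonal, with two distinct values† | $\gtrsim N^{2h'/(2h'+1)}$ in an example, $h'=\lfloor h/2\rfloor$ |

*Table 1: Sample complexity for fixed $h$ under Assumptions 1–4. The first two upper bounds need $\mu$ below a small constant. In rows marked †, two environments differ only by a scalar latent perturbation of constant size.*

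By the first row, logarithmically many samples suffice exactly when $\mu\lesssim\sqrt{(\log p)/p}$. When $\mu$ is a small constant, as the identifiability condition permits, the cost is a power of $p$ set by the number of confounders. This power is always below one, with no assumption that the latent variables are strong enough to be estimated. The lower bound holds already when the only unknown feature of the graph is the direction of one strong edge.

### 1.1 Related work

The sparse-plus-low-rank guarantees of Chandrasekaran et al. (2012), and their application to DAGs by Frot et al. (2019), require $n\gtrsim p$. Ren and Zhou (2012) obtained logarithmic sample sizes for undirected graphs when the low-rank part has small entries and bounded row sums. Fan et al. (2013) and Shah et al. (2020) treat $n\ll p$ for pervasive or well-spread confounding. More recently, Yu and Honorio (2026) gave guarantees for confounded linear models from observational data, and Asiaee et al. (2026) studied sparse confounding in fixed dimension. To our knowledge, neither the minimax rates in Table 1 nor an exponent governed by the number of confounders has been established before.

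The closest ideas come from variance estimation in regression. Verzelen and Gassiat (2018) used moment matching to show that an unknown design covariance prevents consistent estimation of explained variance when $p$ is polynomially larger than $n$. Kong and Valiant (2017, 2018) showed that certain degree-$j$ polynomials of a covariance matrix can be estimated from about $p^{1-1/j}$ samples. Our estimator uses this phenomenon. It also uses the randomized range finder (Halko et al., 2011), maximum-volume spanning sets (Awerbuch and Kleinberg, 2008), and the comparison of atomic measures by polynomial interpolation (see Wu and Yang, 2020). Our main lower bound applies the information-percolation method of Polyanskiy and Wu (2020) and Abbe and Boix-Adserà (2020) to a chain of latent variables constructed here.

### 1.2 Notation

We write $[a]=\{1,\dots,a\}$, $\mathrm{Id}$ for the identity, $\mathbf e_i$ for the coordinate vectors and $|x|$ for the Euclidean norm. The spectral, Frobenius and largest-entry norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\max}$. A subspace $T$ has orthogonal projector $\mathcal P_T$ and incoherence $\mathrm{inc}[T]=\max_i|\mathcal P_T\mathbf e_i|$. Unless called absolute, constants may depend on the parameters $(m,h,d,M,\beta)$ introduced next, but not on $p$ or $\mu$. The same holds for $\asymp$, $\gtrsim$ and $O(\cdot)$.

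## 2 Modeling framework and sample complexity

### 2.1 Modeling framework

We use the model of Taeb et al. (2021). In environment $e\in[m]$,

$$X^e=BX^e+\Gamma H^e+\epsilon^e,\qquad H^e\sim\mathcal N(0,\Psi_e),\quad \epsilon^e\sim\mathcal N(0,\Omega_e),$$

with $H^e$ and $\epsilon^e$ independent. Here $B_{ij}\ne0$ exactly when $j\to i$ is an edge of a DAG $\mathcal D$. The matrix $\Gamma\in\mathbb R^{p\times h}$ may have any rank. The matrices $\Psi_e$ and $\Omega_e$ are positive definite, and $\Omega_e$ is diagonal. The target set $\mathcal I$ consists of those $i$ for which $[\Omega_e]_{ii}$ varies with $e$.

The object to be learned is $\mathcal I\text{-MEC}(\mathcal D)$: the DAGs that are Markov equivalent to $\mathcal D$ and give each target the same parents as $\mathcal D$ does.

Put $A=(\mathrm{Id}-B)^{-1}$. The covariance of $X^e$ is

$$\Sigma_e=S_e+L_e,\qquad S_e=A\Omega_eA^T,\quad L_e=A\Gamma\Psi_e\Gamma^TA^T.$$

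The incoherence parameter of Taeb et al. is

$$\mathrm{inc}_e=\mathrm{inc}\big[\mathrm{col}((\mathrm{Id}-B)^T\Omega_e^{-1}\Gamma)\big]=\mathrm{inc}\big[\mathrm{col}(S_e^{-1}A\Gamma)\big].$$

### 2.2 The model class

Fix $d\ge1$, $M\ge15$ and $0<\beta\le1/2$. The first three assumptions are imposed for every $e$.

**Assumption 1** (sparsity and incoherence). The moral graph of $\mathcal D$ has degree at most $d$, and $\mathrm{inc}_e^2\le\mu$.

**Assumption 2** (bounded scales). We have $S_e\succeq \mathrm{Id}/M$, the absolute row sums of $S_e$ are at most $M$, and $[\Sigma_e]_{ii}\le M$ for all $i$.

**Assumption 3** (faithfulness with a margin). The law $\mathcal N(0,S_e)$ is faithful to $\mathcal D$. Its nonzero partial covariances given at most $d$ variables have magnitude at least $\beta$.

**Assumption 4** (heterogeneous interventions). The ratios $r_{e,i}=[\Omega_e]_{ii}/[\Omega_1]_{ii}$ are at least $1$. For each $i\in\mathcal I$, some $e$ satisfies $r_{e,i}\ge1+\beta$ and $|r_{e,i}-r_{e,j}|\ge\beta$ for all $j$ adjacent to $i$.

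Let $\mathcal M$ be the class of models satisfying Assumptions 1–4. The eigenvalues of $L_e$ may lie anywhere between $0$ and order $p$.

For $\mathcal M'\subseteq\mathcal M$, let $n^\star(\mathcal M')$ be the least $n\geq1$ for which some estimator, given $n$ independent observations from each environment, returns $\mathcal I\text{-MEC}(\mathcal D)$ with probability at least $3/4$ under every model in $\mathcal M'$. The estimator may use the parameters of the class.

## 3 Sample complexity guarantees

### 3.1 Impossibility results with too few samples

**Proposition 1** (Orienting one edge). *There is an absolute constant $c>0$ such that, for all $m\ge2$, $h\ge1$, $p\ge4$ and $\mu\in(0,1]$,*

$$m\,n^\star(\mathcal M)\ge c\,(N/h^6)^{2h/(2h+1)}.$$

*This holds even if one knows that the only edge joins $X_1$ and $X_2$, that $\mathcal I=\{1,2\}$, and that $\Psi_1=\mathrm{Id}$ and $\Psi_e=2\,\mathrm{Id}$ for $e\ge2$.*

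Appendix A contains the proof. For $\mu<1/32$, the models constructed there satisfy the incoherence, faithfulness, heterogeneity and truthfulness assumptions of Taeb et al.

The idea is to add a common Gaussian shock $\eta_0$ to $X_1$ and $X_2$. In one model the shock is a function of the latent variables. In the other, half of its variance is independent of them, and assigning this half to the observed variables reverses the edge. The two models differ only in the last link of a chain

$$\eta_0-v_1-\eta_1-v_2-\cdots-v_h-\eta_h$$

of shocks $\eta_j$ and loading vectors $v_j$. Each confounder adds two links, and information decays along the chain.

**Corollary 2** (Logarithmically many confounders). *If $h=\lceil\log p\rceil$, then $m\,n^\star(\mathcal M)\ge c\,p\mu^2/\log^6p$ for an absolute constant $c>0$.*

This follows because $(N/h^6)^{1/(2h+1)}\le\sqrt e$. For constant $\mu$ and $m$, a requirement of the form $n\gg p$ therefore cannot be weakened by more than logarithmic factors once $\log p$ confounders are allowed.

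### 3.2 The minimax rate under a small number of latent variables with dense effects

**Theorem 3** (Arbitrary latent perturbations). *Fix $m\ge2$, $h\ge1$, $d$, $M$ and $\beta$. There are constants $\mu_0>0$ and $p_0$ such that, for $p\ge p_0$ and $0<\mu\le\mu_0$,*

$$n^\star(\mathcal M)\asymp\mathcal R:=\log p+\sqrt{N\log p}+N^{2h/(2h+1)}.$$

*The lower bound holds for all $\mu\le1$. The upper bound is attained by a polynomial-time estimator that also recovers $\mathcal I$.*

The lower bound is completed in Appendix B, and the upper bound is derived in Section 4. The three terms are the costs of locating the edges, of locating the confounded variables, and of measuring how much of their covariance is due to confounding.

### 3.3 Minimax rates under known and approximately known latent perturbations

The next condition corresponds to the second setting of Taeb et al.

**Assumption 5** (scalar perturbations and two observational environments). We have $\Omega_1=\Omega_2$ and $\Psi_e=\psi_e\mathrm{Id}$, where $\psi_1=1$, $\psi_2\ge1+\beta$ and $0<\psi_e\le M$.

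Let $\mathcal M_{\rm sc}\subseteq\mathcal M$ be the resulting class, and let $\mathcal M_\psi\subseteq\mathcal M_{\rm sc}$ be the subclass with a given vector $\psi$.

**Theorem 4** (Scalar latent perturbations). *Fix $m\ge3$, $h\ge1$, $d$, $M$ and $\beta$. There are constants $\mu_0>0$ and $p_0$ such that the following hold for $p\ge p_0$.*

*(a) For every admissible $\psi$ and every $\mu\le1$, $n^\star(\mathcal M_\psi)\asymp\log p$.*

*(b) For $\mu\le\mu_0$, $n^\star(\mathcal M_{\rm sc})\asymp\log p+\sqrt N$.*

*(c) Let $C_\psi\in(0,1]$ and $M\ge12+3/C_\psi$. The lower bound in (b) holds for all $\mu\le1$, even if one knows that $|\psi_e-\min\{e,3\}|\le C_\psi$ for every $e$.*

See Appendices B and E for the proof. Part (a) is a direct finite-sample version of the covariance differencing used by Rothenhäusler et al. and Taeb et al. Parts (b) and (c) show that, for constant $\mu$, a fixed uncertainty about $\psi$ can raise the cost from $\log p$ to $\sqrt p$.

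Taeb et al. take the perturbations to be scalar for simplicity. In finite samples this restriction matters, even when the perturbations are known exactly.

**Proposition 5** (Known perturbations that are not scalar). *Fix $m\ge3$ and $h\ge2$, and put $h'=\lfloor h/2\rfloor$. Consider the subclass of $\mathcal M$ with $\Omega_1=\Omega_2$ and*

$$\Psi_1=\mathrm{Id},\qquad\Psi_2=2\,\mathrm{Id},\qquad\Psi_e=\mathrm{diag}(3\,\mathrm{Id}_{h'},\mathrm{Id}_{h-h'})\quad(e\ge3).$$

*For $\mu\le1$ and large $p$, its sample complexity is $\gtrsim N^{2h'/(2h'+1)}$.*

The proof is in Appendix B.

## 4 An estimator that attains the rate

We estimate each $S_e$ separately, so we drop the index $e$. The eigenvalues of $\Sigma$ that carry appreciable confounding have size at least of order $1/\mu$, and there are at most $h$ of them. Their eigenvectors may be impossible to estimate. However, their contribution to a quadratic form $x^T\Sigma x$ is the total mass of a measure with at most $h$ atoms, and this mass can be recovered from the moments of orders $1,\dots,2h$.

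Two preliminary steps make the rate sharp. The first shrinks very large eigenvalues. The second restricts the high-order moments to boundedly many coordinates.

**Algorithm 1: estimating the unconfounded covariance in one environment**

1. **Input:** $(4h+7)k$ observations, a threshold $\tau$ and a tolerance $\varepsilon$.
2. **Shrink strong latent effects.** Let the first $k$ observations be the rows of $\mathbf X_0$. Split the others into $2h+3$ batches of size $2k$. In batch $b$, regress each coordinate of $X$ on the $k$ covariates $\mathbf X_0X$. Let $\hat\Sigma_b$ be the Gram matrix of the residuals divided by $k$.
3. **Select anchors.** Put $\hat\Phi=\hat\Sigma_1\hat\Sigma_2/\tau$. Choose $J\subseteq[p]$ with $|J|\le h$, and vectors $c_1,\dots,c_p\in[-1,1]^p$ supported on $J$, that minimize $\max_i(\mathbf e_i-c_i)^T\hat\Phi(\mathbf e_i-c_i)$ to within $\varepsilon$.
4. **Match moments.** For each $x=\mathbf e_a+\mathbf e_b$ with $a\le b$ in $J$, compute
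$$\hat y_j=\tau^{-j}x^T\hat\Sigma_3\hat\Sigma_4\cdots\hat\Sigma_{j+3}\,x,\qquad j\in[2h].$$
Among measures $\pi$ on $[1,Mp]$ with at most $h$ atoms and mass at most $4M$, minimize $\max_j|\int y^j\,d\pi-\hat y_j|$ to within $\varepsilon$. Define the symmetric matrix $\hat L$, supported on $J\times J$, by setting each $x^T\hat Lx$ equal to the mass of the chosen measure.
5. **Output:** $\hat S_{ij}=[\hat\Sigma_1]_{ij}-c_i^T\hat Lc_j$.

For each $J$, the minimizations separate into problems with at most $2h$ real variables. Grids of polynomial size suffice, so the running time is polynomial for fixed $h$.

**Proposition 6** (Removing the latent effects). *For every $\delta>0$ there are constants $\varepsilon,C_1,\mu_0,p_0$ with the following property. Let $p\ge p_0$ and $p^{-1/2}\le\mu\le\mu_0$, and suppose that Assumption 2 holds and $\mathrm{inc}^2\le\mu$. Then Algorithm 1, run with $\tau=\varepsilon^2/\mu$ and $k=\lceil C_1\mathcal R\rceil$, satisfies $\|\hat S-S\|_{\max}\le\delta$ with probability at least $1-1/(4m)$.*

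**Proposition 7** (Recovering the equivalence class). *There is $\delta=\delta(d,M,\beta)>0$ such that, for every model in $\mathcal M$, both $\mathcal I$ and a graphical description of $\mathcal I\text{-MEC}(\mathcal D)$ can be computed in polynomial time from any symmetric matrices satisfying $\max_e\|\hat S_e-S_e\|_{\max}\le\delta$.*

Appendices C and D prove these propositions. With a union bound over environments, they give the upper bound of Theorem 3. If $\mu<p^{-1/2}$, first replace $\mu$ by $p^{-1/2}$, which enlarges the class and leaves $\mathcal R\asymp\log p$.

## 5 Discussion and future work

Incoherence that is sufficient for identifiability can still leave a polynomial sample cost, whose exponent depends on the number of confounders and on what is known about their perturbations. The lower bounds apply to every estimator, including *UT-LVCE*.

Several questions remain open. The upper bounds in Theorems 3 and 4(b) need $\mu\le\mu_0$, which is more restrictive than $32d\mu<1$, and their constants are not optimized. Algorithm 1 is tuned using $h$ and $\mu$. We do not know whether the exponent in Proposition 5 is sharp, or whether penalized likelihood attains any of these rates.

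# Supplementary Material

## A Proof of Proposition 1

In Appendices A and B, put $\bar n=mn$ and $\lambda=50h^2/\mu$.

### A.1 A chain of latent variables

Let $\eta_0,\dots,\eta_h$ be independent standard Gaussians. Set $\rho_1=h^{-1/2}$ and $\rho_j=1$ for $j\ge2$. The *chain of type* $\theta\in\{0,1\}$ is

$$H_j=\rho_j\eta_{j-1}+\eta_j\quad(j<h),\qquad H_h=\rho_h\eta_{h-1}+\theta\eta_h.$$

For both types, $0\prec\mathrm{Cov}(H)\preceq4\,\mathrm{Id}$ and

$$\eta_0=g^TH+\zeta,\qquad |g|\le h,\qquad \zeta\sim\mathcal N(0,\theta/2)\text{ independent of }H.\tag{A.1}$$

For $\theta=0$, take $g_j=(-1)^{j-1}\sqrt h$ and $\zeta=0$. For $\theta=1$, take

$$g_j=(-1)^{j-1}\frac{h+1-j}{2\sqrt h},\qquad \zeta=\frac{\eta_0}2+\frac1{2\sqrt h}\sum_{j=1}^h(-1)^j\eta_j.$$

Given $V=(v_1,\dots,v_h)\in\{\pm1\}^{q\times h}$ and a scale $\psi>0$, the chain drives $q$ *background variables*

$$Z=\sqrt{\psi\lambda/q}\;VH+\mathcal N(0,\mathrm{Id}_q).\tag{A.2}$$

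The proof uses three lemmas. The first is a form of the information-percolation bound of Polyanskiy and Wu (2020) and Abbe and Boix-Adserà (2020). We give its short proof in the case needed.

**Lemma 8** (Information percolation). *Place independent uniform signs $\sigma_u$ on the vertices of a finite graph. Observe the signs on a set $U_0$. For each edge $xy$, observe $Y_{xy}=\sqrt{a_{xy}}\,\sigma_x\sigma_y+G_{xy}$, with independent standard Gaussian noise. Then, for any vertices $u,v$,*

$$\mathbb E\big[\mathbb E[\sigma_u\sigma_v\mid\text{observations}]^2\big]\le\sum_{\gamma}\prod_{f\in\gamma}a_f,$$

*where $\gamma$ ranges over the simple $u$–$v$ paths in the multigraph obtained by merging $U_0$ into one vertex.*

*Proof.* Fix an edge $f=xy$, write $s=\sigma_x\sigma_y$ and $a=a_f$, and condition on all other observations. Then $\mathbb E[\sigma_u\sigma_v\mid s]=b_0+b_1s$ for some $b_0,b_1$. Observing $Y_f$ increases the expected squared posterior mean by $b_1^2\,\mathrm{Var}\,\phi(Y_f)$, where $\phi(y)=\mathbb E[s\mid Y_f=y]$.

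Unless $s$ is already determined, $\phi(y)=\tanh(\sqrt a\,y+\text{const})$, which is $\sqrt a$-Lipschitz. Hence

$$\mathrm{Var}\,\phi(Y_f)=\mathrm{Cov}(s,\phi(Y_f))=\tfrac12\mathrm{Var}(s)\,\mathbb E[\phi(G+\sqrt a)-\phi(G-\sqrt a)]\le\min\{1,a\}\,\mathrm{Var}(s).$$

Revealing $s$ with probability $\min\{1,a\}$, and nothing otherwise, gives an increase of exactly $b_1^2\min\{1,a\}\mathrm{Var}(s)$. Replacing $Y_f$ by this observation therefore does not decrease the left side.

Make this replacement on every edge in turn. If the revealed edges do not connect $u$ and $v$ in the merged graph, then one of their components misses $U_0$. Flipping that component shows that the posterior mean of $\sigma_u\sigma_v$ is zero. A union bound over paths finishes the proof. ∎

**Lemma 9** (The two types are hard to distinguish). *Draw $V$ uniformly from $\{\pm1\}^{q\times h}$. Given $V$, draw $\bar n$ independent copies of $(\eta_0,Z)$ with prescribed scales, each at most $\bar\psi$. Let $P_\theta$ be their joint law, averaged over $V$. If $\kappa:=48h^2\bar\psi^2\lambda^2\bar n/q\le1/2$, then*

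$$\mathrm{KL}(P_1\|P_0)\le\kappa+6h\bar n\kappa^{2h}.$$

*Proof.* Regard each $\eta_j$ as a vector in $\mathbb R^{\bar n}$. Form layers $U_0,\dots,U_{2h}$ whose vertices carry the entries $x_u$ of $\eta_0,v_1,\eta_1,\dots,v_h,\eta_h$, in this order. Even layers have $\bar n$ vertices and odd layers have $q$. Join consecutive layers completely.

The signal in (A.2) is a sum of $2h$ rank-one matrices, one for each pair of consecutive layers. Split the noise into $2h$ independent parts of variance $1/(2h)$, and reveal each rank-one term plus its own part of the noise. Reveal all magnitudes $|x_u|$ as well. The original data are a function of these observations and $\eta_0$, so the divergence can only increase.

Given the magnitudes, we are in the setting of Lemma 8, with $\sigma_u=\mathrm{sign}(x_u)$ and

$$a_{uv}\le\alpha x_u^2x_v^2,\qquad\alpha=2h\bar\psi\lambda/q.$$

The type enters only by multiplying the weights $a_{uv}$ between $U_{2h-1}$ and $U_{2h}$ by $\theta$. Let $\theta$ now range over $[0,1]$.

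For $Y=\sqrt\theta\,s+\mathcal N(0,\mathrm{Id})$, the I-MMSE identity (Guo et al., 2005) states that $\frac{d}{d\theta}I(s;Y)=\frac12\mathbb E|s-\mathbb E[s\mid Y]|^2$. The divergence of $Y$ from pure noise is $\frac\theta2\mathbb E|s|^2-I(s;Y)$, so its derivative is $\frac12\mathbb E|\mathbb E[s\mid Y]|^2$. Apply this to the last layer of edges, conditionally on all other observations, and then use Lemma 8:

$$\mathrm{KL}(P_1\|P_0)\le\frac12\,\mathbb E\sum_{u\in U_{2h-1},\,v\in U_{2h}}\ \sum_{\gamma:\,u\leftrightarrow v}a_{uv}\prod_{f\in\gamma}a_f.$$

There are two kinds of terms. Note that $\kappa=12\bar nq\alpha^2$.

*Paths avoiding $U_0$.* Such a path has $2\ell-1$ edges for some $\ell\ge1$, with $\ell$ vertices in even layers and $\ell$ in odd layers. There are at most $4^\ell(\bar nq)^\ell$ choices, including the endpoints. With the factor $a_{uv}$ included, each vertex value appears to the fourth power. The expected weight is thus at most $3^\ell\alpha^{2\ell}$, and these terms contribute at most $\kappa^\ell$.

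*Paths through $U_0$.* Adding the edge $uv$ gives a walk from $U_0$ to $U_0$ that visits $U_{2h}$ and whose interior vertices are distinct and outside $U_0$. Its length is $2\ell$ with $\ell\ge2h$. There are at most $4^\ell\bar n^{\ell+1}q^\ell$ such walks, and at most $2\ell$ positions for $uv$. The $\ell-1$ interior even vertices contribute $3^{\ell-1}$ to the expected weight, and the endpoints contribute at most $3$. These terms therefore contribute at most $2\ell\bar n\kappa^\ell$.

For $\kappa\le1/2$ we have $\sum_{\ell\ge1}\kappa^\ell\le2\kappa$ and $\sum_{\ell\ge2h}2\ell\kappa^\ell\le12h\kappa^{2h}$, which gives the claim. ∎

**Lemma 10** (Incoherence of the constructions). *Let $S_e$ be block diagonal, with a block $\succeq\frac25\mathrm{Id}$ on one pair of variables and the identity on the background variables. Suppose that $A\Gamma$ equals $ug^T$ on the pair, equals $\sqrt{\lambda/q}\,V$ on the background, and vanishes elsewhere. Assume that $|u|\le2$ and $|g|\le h$, and that $V$ has at most $h$ columns, has entries in $[-1,1]$ and satisfies $V^TV\succeq(q/2)\mathrm{Id}$. Then $\mathrm{inc}_e^2\le\max\{\mu,2h/q\}$.*

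*Proof.* The matrix $G=S_e^{-1}A\Gamma$ satisfies $G^TG\succeq(\lambda/2)\mathrm{Id}$, and its rows $G_i$ have squared norm at most $\max\{25h^2,\lambda h/q\}$. Now use $|\mathcal P_{\mathrm{col}(G)}\mathbf e_i|^2=G_i(G^TG)^{-1}G_i^T$. ∎

For uniform $V$ we have $\mathbb E\|V^TV/q-\mathrm{Id}\|_F^2\le h^2/q$. So the condition on $V^TV$ fails with probability at most $4h^2/q$.

### A.2 Reversing an edge

Let $w=(1,-1)^T$ and

$$F=\begin{pmatrix}2&2\\2&3\end{pmatrix},\quad F'=\begin{pmatrix}5&5\\5&10\end{pmatrix},\quad R=F+ww^T=\begin{pmatrix}3&1\\1&4\end{pmatrix},\quad R'=F'+2ww^T=\begin{pmatrix}7&3\\3&12\end{pmatrix}.$$

The pair $(F,F')$ arises from $1\to2$ with weight $1$ and noise variances $(2,1)$ and $(5,5)$. The pair $(R,R')$ arises from $2\to1$ with weight $1/4$ and noise variances $(11/4,4)$ and $(25/4,12)$. The variance ratios are $(5/2,5)$ and $(25/11,3)$. Both models therefore have targets $\{1,2\}$ and satisfy Assumptions 3 and 4. All four matrices are $\succeq\frac25\mathrm{Id}$ and have row sums at most $15$.

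*Proof of Proposition 1.* Take $q=p-2$, $\psi_1=1$ and $\psi_e=2$ for $e\ge2$. In environment $e$, let $(X_3,\dots,X_p)$ be the background (A.2) at scale $\psi_e$, and let

$$(X_1,X_2)^T=\xi^e+\sqrt{2\psi_e}\,w\,\eta_0.$$

Here $\xi^e$ is an independent centered Gaussian with covariance $F$ for $e=1$ and $F'$ otherwise.

By (A.1), this is a model of Section 2.1 with latent vector $\sqrt{\psi_e}H$ and loadings that do not depend on $e$. After whitening $H$, we have $\Psi_e=\psi_e\mathrm{Id}$. Given the latent vector, the pair has covariance $\mathrm{Cov}(\xi^e)+\theta\psi_eww^T$. The equivalence class is thus $\{1\to2\}$ for $\theta=0$ and $\{2\to1\}$ for $\theta=1$.

Suppose that $1\le\bar n\le c(N/h^6)^{2h/(2h+1)}$. With $\bar\psi=2$, we have $\kappa\le Ch^6\bar n/N$ for an absolute constant $C\geq1$. Hence $\bar n\kappa^{2h}\le(Cc)^{2h+1}$. For small absolute $c$ this gives $\kappa\le Cc$ and $\kappa+6h\bar n\kappa^{2h}\le1/8$.

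The inequality $\kappa\le1/2$ forces $q\ge96h^2\bar\psi^2\lambda^2$. It follows that $2h/q\le\mu$, that the background variances are at most $1+4\bar\psi\lambda h/q\le2$, and that $4h^2/q<10^{-4}$. The variances of the pair are at most $14$. By Lemma 10, each model lies in $\mathcal M$ except with probability $10^{-4}$ over $V$.

The data are obtained from $(\eta_0,Z)$ by a randomization that does not depend on $\theta$. By Lemma 9 and Pinsker's inequality, the two data laws are within $1/4$ in total variation. The error probabilities of any test then sum to at least $3/4$. A successful estimator would make this sum at most $1/2+2\cdot10^{-4}$, a contradiction. ∎

## B The remaining lower bounds

Unused latent variables are given zero loadings, and unused observed variables are independent standard Gaussians. We use Fano's inequality in the following form: if $K$ laws each have divergence at most $D$ from a common law, then any rule for identifying them has average error at least $1-(D+\log2)/\log K$.

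**The term $\log p$.** Take $\Gamma=0$ and $\mathcal I=\emptyset$, and fix $\lfloor p/4\rfloor$ disjoint pairs. In model $\ell$, only pair $\ell$ carries an edge, and its covariance is $\mathrm{Id}+ww^T$. Each data law has divergence $O(\bar n)$ from the standard Gaussian law, so Fano's inequality gives $n\gtrsim\log p$. These models belong to $\mathcal M$ and to every $\mathcal M_\psi$.

For the next two bounds we may therefore assume that $N$ exceeds a large constant. Both use one latent variable $\eta\sim\mathcal N(0,1)$, which acts on one pair and on $q\ge p/2$ background variables:

$$X_{\rm pair}=\xi^e+\sqrt{a_e}\,w\eta,\qquad Z=\sqrt{a_e\lambda/q}\;v\eta+\mathcal N(0,\mathrm{Id}_q).\tag{B.1}$$

Here $a_e\le M$ and $v$ is uniform on $\{\pm1\}^q$. For large $N$, Lemma 10 gives $\mathrm{inc}_e^2\le\mu$ in the models below, and the background variances are at most $2$.

**Lemma 11** (An undetectable confounder). *The data law in (B.1), averaged over $v$, has divergence $O(\bar n^2/N)$ from the law in which $Z$ is replaced by independent standard noise.*

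*Proof.* Condition on all values of $\eta$ and $\xi^e$. The $q$ columns of background data are then independent with law $\frac12\mathcal N(y,\mathrm{Id})+\frac12\mathcal N(-y,\mathrm{Id})$, where $|y|^2\le M\lambda|\eta|^2/q$. Bounding KL by $\log(1+\chi^2)$, each column contributes at most $\log\cosh|y|^2\le|y|^4/2$. Since $\mathbb E|\eta|^4\le3\bar n^2$, the total is $O(\lambda^2\bar n^2/q)$. ∎

**The term $\sqrt{N\log p}$.** Use the same pairs, with $\mathcal I=\emptyset$. In model $\ell$, every pair except pair $\ell$ has an edge and covariance $\mathrm{Id}+ww^T$. Pair $\ell$ has no edge and follows (B.1) with $\xi^e\sim\mathcal N(0,\mathrm{Id})$ and $a_e=1$. These models have different skeletons, but the reference law in Lemma 11 is the same for all of them. Fano's inequality gives $n\gtrsim\sqrt{N\log p}$. With Proposition 1, this proves the lower bound of Theorem 3.

**The term $\sqrt N$ in Theorem 4.** Let $K=\lfloor1/C_\psi\rfloor$, and let environments beyond the third repeat the third. Compare two instances of (B.1):

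- $\xi^e$ has covariances $(R,R,R')$, and $a=(K,2K,3K)$;
- $\xi^e$ has covariances $(F,F,F')$, and $a=(K+1,2K+1,3K+2)$.

The edge has opposite directions in the two instances. The pair has the same marginal laws in both, with variances at most $12+3K\le M$. The normalized perturbations $\psi_e=a_e/a_1$ are

$$(1,2,3)\qquad\text{and}\qquad\Big(1,\ 2-\tfrac1{K+1},\ 3-\tfrac1{K+1}\Big).$$

Both satisfy Assumption 5 and the constraint in part (c). By Lemma 11 and Pinsker's inequality, both data laws are within $O(\bar n/\sqrt N)$ of one reference law in total variation. Hence $n\gtrsim\sqrt N$, which proves (c). The choice $C_\psi=1$ gives the lower bound in (b).

**Proof of Proposition 5.** Take two independent chains of length $h'$ with disjoint backgrounds of size $\lfloor(p-2)/2\rfloor$. Give them types $\theta$ and $1-\theta$, and scales $\psi'=(1,2,3,3,\dots)$ and $\psi''=(1,2,1,1,\dots)$. Writing $\eta_0'$ and $\eta_0''$ for their initial shocks, put

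$$X_1\sim\mathcal N(0,2),\qquad X_2=X_1+\sqrt{2\psi'_e}\,\eta_0'+\sqrt{2\psi''_e}\,\eta_0''+\mathcal N(0,2-\psi_e'').$$

Whitening each chain gives the stated matrices $\Psi_e$. By (A.1), the noise variance of $X_2$ is $(2,2,2,\dots)$ for $\theta=0$ and $(2,2,4,\dots)$ for $\theta=1$. Thus $\mathcal I$ is $\emptyset$ or $\{2\}$, and the equivalence classes differ.

Membership in $\mathcal M$ follows from Lemma 10 as in Appendix A.2. The total variation distance is at most the sum of the distances for the two chains. By Lemma 9 it is at most $1/4$ when $n\le cN^{2h'/(2h'+1)}$, and we conclude as before. ∎

## C Proof of Proposition 6

The constants are chosen in order: first $\varepsilon\le1/M$, then $C_1$, then $\mu_0=\varepsilon^5$, and finally $p_0$. Since $\mathcal R=o(p)$ uniformly in $\mu$, we may assume $k\le\varepsilon p$. Constants written $C$ do not depend on $\varepsilon$ or $C_1$. We call an event *likely* if its failure probability can be made smaller than any prescribed constant by the choice of constants. Only boundedly many such events are used.

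Let $W=\mathrm{col}(A\Gamma)$. Each $z\in W$ can be written $z=St$ with $\|t\|_\infty\le\sqrt\mu\,|t|$. Assumption 2 then gives $\|S\|\le M$ and

$$\|z\|_\infty\le M^2\sqrt\mu\,|z|,\qquad\|Sz\|_\infty\le M^3\sqrt\mu\,|z|\qquad(z\in W).\tag{C.1}$$

Let $U$ be the row space of $\mathbf X_0$. With $\mathbf X_0$ held fixed, let $\bar\Sigma=\mathrm{Cov}(X\mid\mathbf X_0X)$, so that

$$x^T\bar\Sigma x=\min_{u\in U}(x-u)^T\Sigma(x-u).$$

Since $\bar\Sigma\preceq\Sigma$, its diagonal entries are at most $M$, and at most $h$ of its eigenvalues exceed $M$. Given $\mathbf X_0$, the matrices $k\hat\Sigma_b$ are independent Wishart matrices with scale $\bar\Sigma$ and $k$ degrees of freedom.

Split the spectral decomposition as $\bar\Sigma=S^\circ+L^\circ$, where $L^\circ$ carries the eigenvalues above $\tau$. As $\tau\ge M$, the rank of $L^\circ$ is at most $h$.

**Lemma 12** (Large eigenvalues are shrunk). *It is likely that $\|\bar\Sigma\|\le\Lambda:=C\sqrt{p/k}$.*

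*Proof.* Write $\mathbf X_0^T=\Sigma^{1/2}G$ with $G$ a standard Gaussian $p\times k$ matrix, and let $\mathcal P$ project onto $\mathrm{col}(\Sigma G)$. Then $\bar\Sigma=\Sigma^{1/2}(\mathrm{Id}-\mathcal P)\Sigma^{1/2}$, so

$$\|\bar\Sigma\|=\|(\mathrm{Id}-\mathcal P)\Sigma(\mathrm{Id}-\mathcal P)\|\le\|(\mathrm{Id}-\mathcal P)\Sigma\|.$$

Theorem 10.6 of Halko et al. (2011) states that, for $r\ge2$ and $r+2\le k\le p$,

$$\mathbb E\|(\mathrm{Id}-\mathcal P)\Sigma\|\le\Big(1+\sqrt{\tfrac r{k-r-1}}\Big)\sigma_{r+1}+\frac{e\sqrt k}{k-r}\Big(\sum_{j>r}\sigma_j^2\Big)^{1/2},$$

where $\sigma_1\ge\sigma_2\ge\cdots$ are the singular values of $\Sigma$. Take $r=h+1$, so that $\sigma_{r+1}\le M$, and apply Markov's inequality. ∎

**Lemma 13** (The split isolates the latent effects). *It is likely that all $x$ with $\|x\|_1\le2$ and all $j\ge1$ satisfy*

$$|x^T(S^\circ-S)x|\le C\varepsilon,\qquad\tau^{-j}x^T(S^\circ)^{j+1}x\le C\varepsilon.$$

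*Proof.* We first show that $U$ is nearly orthogonal to such $x$ in the inner product given by $S$. Each row of $\mathbf X_0$ is a vector in $W$ plus $S^{1/2}$ times a standard Gaussian vector. Hence $S^{-1/2}U\subseteq W'\oplus E$, where $W'=S^{-1/2}W$ and $E$ is a uniformly random $k$-dimensional subspace of $W'^\perp$.

Put $z_i=S^{3/2}\mathbf e_i$. By (C.1), $|\mathcal P_{W'}z_i|^2\le C\mu$. Also $|\mathcal P_Ez_i|^2\le Ck/p$ except with probability $2e^{-ck}$, and $k\ge C_1\log p$ allows a union bound over $i$. Since $\mathbf e_i^TSu=z_i^TS^{-1/2}u$, we get $(x^TSu)^2\le C\varepsilon\,u^TSu$ for all $u\in U$. Therefore

$$\min_{u\in U}(x-u)^TS(x-u)\ge x^TSx-C\varepsilon.\tag{C.2}$$

Let $(\lambda_l,u_l)$ be the eigenpairs of $\bar\Sigma$. Define the measure $\nu_x=\sum_l\lambda_l(u_l^Tx)^2\delta_{\lambda_l}$, whose mass is at most $4M$. For $s>0$, put

$$f(s)=\int\frac{s}{s+y}\,d\nu_x(y)=\min_{z\in\mathbb R^p,\,u\in U}\Big\{(x-z-u)^T\Sigma(x-z-u)+s|z|^2\Big\}.$$

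For an upper bound, take $z=\mathcal P_Wx$ and $u=0$. Then $L(x-z)=0$ and $|z|\le C\sqrt\mu$, so

$$f(s)\le x^TSx+C\sqrt\mu+Cs\mu.$$

For a lower bound, $\Sigma\succeq S$ and the Cauchy–Schwarz inequality show that the expression in braces is at least $(x-u)^TS(x-u)/(1+M/s)$. Together with (C.2), the two bounds give

$$|f(s)-x^TSx|\le C\varepsilon\qquad\text{for }1/\varepsilon\le s\le\varepsilon/\mu.$$

Comparing integrands shows that, for every $t>0$,

$$f(\varepsilon t)-4M\varepsilon\le\nu_x[0,t]\le(1+\varepsilon)f(t/\varepsilon).$$

For $t\in\{\varepsilon\tau,\tau\}$, both arguments of $f$ lie in $[1/\varepsilon,\varepsilon/\mu]$, because $\mu\le\varepsilon^5$. So $\nu_x[0,\tau]=x^TS^\circ x$ and $\nu_x[0,\varepsilon\tau]$ are both within $C\varepsilon$ of $x^TSx$. This gives the first claim. The second follows from

$$\int_{[0,\tau]}(y/\tau)^j\,d\nu_x\le4M\varepsilon+\nu_x(\varepsilon\tau,\tau].\qquad∎$$

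**Lemma 14** (Products of independent estimates). *Fix $\mathbf X_0$ with $\|\bar\Sigma\|\le\Lambda$, and fix $x,x'$ of $\ell_1$ norm at most $2$. Let $0\le j\le2h$ and $1\le t\le k$. For distinct batches $b_0,\dots,b_j$, with probability at least $1-Ce^{-t}$,*

$$\tau^{-j}\big|x^T(\hat\Sigma_{b_0}\cdots\hat\Sigma_{b_j}-\bar\Sigma^{j+1})x'\big|\le C\varepsilon^{-2j}\sqrt{tN^j/k^{j+1}}.$$

*Proof.* Write $\hat\Sigma_{b_l}=\bar\Sigma^{1/2}Q_l\bar\Sigma^{1/2}$, where the $kQ_l$ are independent standard Wishart matrices. For fixed $u,v$, with probability at least $1-Ce^{-t}$,

$$|u^T(Q_l-\mathrm{Id})v|\le C\sqrt{t/k}\,|u||v|,\qquad|\bar\Sigma Q_lv|\le C\Lambda|v|.\tag{C.3}$$

The first bound is Bernstein's inequality. For the second, let $|v|=1$. Then $Q_lv$ has the law of $(\chi/k)v+(\sqrt\chi/k)\mathcal P_{v^\perp}g$, where $\chi\sim\chi^2_k$ and $g$ is an independent standard Gaussian vector. With the stated probability, $\chi\le Ck$ and $|\bar\Sigma\mathcal P_{v^\perp}g|\le\|\bar\Sigma\|_F+\Lambda\sqrt{2t}$. The bound follows since $\|\bar\Sigma\|_F^2\le pM^2+h\Lambda^2\le Ck\Lambda^2$.

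Put $z=\bar\Sigma^{1/2}x$ and $z'=\bar\Sigma^{1/2}x'$, which have bounded norm. By telescoping, the unnormalized error equals

$$\sum_{l=0}^j(\bar\Sigma^lz)^T(Q_l-\mathrm{Id})(\bar\Sigma Q_{l+1})\cdots(\bar\Sigma Q_j)z'.$$

Apply (C.3) from right to left, using independence. The sum is at most $C\Lambda^j\sqrt{t/k}$ in magnitude, and $\Lambda/\tau=C\varepsilon^{-2}\sqrt{N/k}$. ∎

**Lemma 15** (Moments determine the mass). *Let $\pi,\pi'$ be measures on $[1,\infty)$ with at most $h$ atoms each. If their moments of orders $1,\dots,2h$ differ by at most $\gamma$, then their masses differ by at most $4^h\gamma$.*

*Proof.* Let $y_1,\dots,y_r$, with $r\le2h$, be all the atoms. The polynomial $1-\prod_l(1-y/y_l)$ equals $1$ at every atom and has no constant term. The absolute values of its coefficients sum to at most $2^r$. Integrate it against $\pi-\pi'$. ∎

*Proof of Proposition 6.* Condition on $\mathbf X_0$ satisfying Lemmas 12 and 13. Apply Lemma 14 to all pairs of coordinate vectors, with $j\in\{0,1\}$ and $t=3\log p$. Since $k\ge C_1(\log p+\sqrt{N\log p})$, it is likely that

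$$\|\hat\Sigma_1-\bar\Sigma\|_{\max}\le\varepsilon,\qquad\|\hat\Phi-\bar\Sigma^2/\tau\|_{\max}\le\varepsilon.$$

*Anchors.* Let $\Phi^\circ=(L^\circ)^2/\tau$. Lemma 13 gives $\|\hat\Phi-\Phi^\circ\|_{\max}\le C\varepsilon$. The matrix $\Phi^\circ$ is the Gram matrix of $p$ vectors that span a space of dimension at most $h$. Choose a basis of maximum volume among them. By Cramer's rule, every vector has coordinates in $[-1,1]$ in this basis. Some admissible $(J,c_1,\dots,c_p)$ therefore makes all the forms $(\mathbf e_i-c_i)^T\Phi^\circ(\mathbf e_i-c_i)$ vanish.

Since $\|\mathbf e_i-c_i\|_1\le h+1$, the choice in Step 3 makes all these forms at most $C\varepsilon$. We have $L^\circ\preceq\Phi^\circ$ and $L^\circ_{ii}\le M$, so the Cauchy–Schwarz inequality gives

$$|L^\circ_{ij}-c_i^TL^\circ c_j|\le C\sqrt\varepsilon\qquad\text{for all }i,j.\tag{C.4}$$

*Moments.* The batches used in Step 4 are independent of $J$, and at most $2h^3$ statistics are computed. We may thus apply Lemma 14 with constant $t$. Since $N\ge1$, we have $k\ge C_1N^{j/(j+1)}$ for all $j\le2h$. It is then likely that each $\hat y_j$ is within $\varepsilon$ of $\tau^{-j}x^T\bar\Sigma^{j+1}x$.

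By Lemma 13, $\hat y_j$ is within $C\varepsilon$ of the $j$-th moment of

$$\pi_x=\sum_{\lambda_l>\tau}\lambda_l(u_l^Tx)^2\delta_{\lambda_l/\tau}.$$

This measure is feasible in Step 4 and has mass $x^TL^\circ x$. Lemma 15 and polarization show that $\hat L$ is within $C\varepsilon$ of $L^\circ$ on $J\times J$.

Combining this with (C.4) and $\|S^\circ-S\|_{\max}\le C\varepsilon$ gives $\|\hat S-S\|_{\max}\le C\sqrt\varepsilon$. This is at most $\delta$ for small $\varepsilon$. ∎

## D Proof of Proposition 7

*Markov equivalence class.* Principal submatrices of $S_1$ have eigenvalues in $[1/M,M]$. For small $\delta$, all partial covariances and regression coefficients involving at most $d+2$ variables are therefore estimated to within $C\delta$. By Assumption 3, thresholding at $\beta/2$ decides every d-separation statement with at most $d$ conditioning variables. As $\mathcal D$ has degree at most $d$, these statements determine the skeleton and the v-structures (Spirtes et al., 2000). A member of the Markov equivalence class can then be constructed (Meek, 1995).

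*Targets.* In this member, regress each variable on its parents. This writes $S_1^{-1}=\sum_ib_ib_i^T/\omega_i$, where $b_i$ is supported on $i$ and its parents, and $\omega_i\ge1/M$. Each support has at most $d+1$ elements, and each variable lies in at most $d+1$ supports. The plug-in estimate of $S_1^{-1}$ thus has error at most $C\delta$ in every absolute column sum. We obtain, to entrywise accuracy $C\delta$, the matrices

$$T_e=S_eS_1^{-1}=A\,\mathrm{diag}(r_{e,1},\dots,r_{e,p})\,A^{-1}.$$

In a topological order of $\mathcal D$, the matrix $T_e$ is triangular with diagonal entries $r_{e,i}$. Thresholding $\max_e[T_e]_{ii}$ at $1+\beta/2$ recovers $\mathcal I$.

*Parents of targets.* Let $J$ be the set of neighbors of a target $i$. By Assumption 4, we can select an environment in which the estimated gaps $|r_{e,i}-r_{e,j}|$, $j\in J$, are all at least $3\beta/4$. The true gaps are then at least $\beta/2$. Row $i$ of the identity $(\mathrm{Id}-B)T_e=\mathrm{diag}(r_e)(\mathrm{Id}-B)$, restricted to the columns in $J$, reads

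$$B_{i,J}\big([T_e]_{J,J}-r_{e,i}\mathrm{Id}\big)=[T_e]_{i,J}.$$

The matrix in parentheses is triangular of order at most $d$. Its entries are bounded and its diagonal entries have magnitude at least $\beta/2$, so its inverse is bounded. Hence $B_{i,J}$ is estimated to within $C\delta$.

A nonzero $B_{ij}$ is a nonzero partial covariance divided by a partial variance, so $|B_{ij}|\ge\beta/M$. Thresholding identifies the parents of $i$. The Markov equivalence class and these parent sets specify $\mathcal I\text{-MEC}(\mathcal D)$. ∎

## E Proof of the upper bounds in Theorem 4

Under Assumption 5, $\Delta:=\Sigma_2-\Sigma_1=(\psi_2-1)L_1$ is positive semidefinite, and

$$S_e=\Sigma_e-t_e\Delta,\qquad t_e=\frac{\psi_e}{\psi_2-1}\le\frac M\beta.$$

For any constant $\varepsilon$, all the $\Sigma_e$ can be estimated to entrywise accuracy $\varepsilon/2$ from $O(\log p)$ samples. If $\psi$ is known, Proposition 7 now proves (a).

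For (b), suppose first that every estimated diagonal entry of $\Delta$ is at most $2\varepsilon$. Then $\|\Delta\|_{\max}\le3\varepsilon$, and the sample covariances already estimate the $S_e$ to within $C\varepsilon$. Otherwise we know an index $i$ with $\Delta_{ii}\ge\varepsilon$, and it remains to estimate each $t_e$ to within $C\varepsilon$ from fresh data.

Put $\Pi=\mathbf e_i\mathbf e_i^T+p^{-1/2}\mathrm{Id}$ and

$$D^2=\mathrm{tr}(\Delta\Pi\Delta)=|\Delta\mathbf e_i|^2+\|\Delta\|_F^2/\sqrt p.$$

Since $\Delta\mathbf e_i\in W$, (C.1) gives $D\ge\varepsilon/(M^2\sqrt\mu)$, which is at least $1/\varepsilon$ for small $\mu_0$. Moreover,

$$|\mathrm{tr}(\Delta\Pi S_e)|\le M|\Delta\mathbf e_i|+M\sqrt{h/p}\,\|\Delta\|_F\le CD.$$

Consequently

$$\mathrm{tr}(\Delta\Pi\Sigma_e)/\mathrm{tr}(\Delta\Pi\Delta)=t_e+O(\varepsilon).$$

It therefore suffices to estimate each $\mathrm{tr}(\Sigma_a\Pi\Sigma_b)$ to within $\varepsilon D^2$.

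Take independent batches of size $k$ from environments $a$ and $b$, and average $\phi(x,y)=(x^T\Pi y)(x^Ty)$ over all $k^2$ pairs. This estimate is unbiased, with variance at most

$$\frac{\mathrm{Var}\,\mathbb E[\phi\mid x]+\mathrm{Var}\,\mathbb E[\phi\mid y]}k+\frac{\mathbb E\phi^2}{k^2}.$$

From $\Sigma_e=S_e+t_e\Delta$ and $D\ge1$ we have, for every $e$,

$$|\Sigma_e\mathbf e_i|\le CD,\quad\|\Sigma_e\|\le Cp^{1/4}D,\quad\|\Sigma_e\|_F^2\le C(p+\sqrt pD^2),\quad\mathrm{tr}\,\Sigma_e^4\le CpD^4.$$

A bilinear form in independent Gaussian vectors has fourth moment at most nine times its squared variance. By the Cauchy–Schwarz inequality,

$$\mathbb E\phi^2\le9\,\mathbb E(x^T\Pi y)^2\;\mathbb E(x^Ty)^2\le C\big(1+D^2/\sqrt p\big)\big(p+\sqrt pD^2\big)=C(\sqrt p+D^2)^2.$$

The variance formula for Gaussian quadratic forms gives

$$\mathrm{Var}\,\mathbb E[\phi\mid x]\le2\|\Sigma_a^{1/2}\Pi\Sigma_b\Sigma_a^{1/2}\|_F^2\le4M\|\Sigma_a\|\,|\Sigma_b\mathbf e_i|^2+\frac4p\,\mathrm{tr}\big((\Sigma_a\Sigma_b)^2\big)\le C(p^{1/4}D^3+D^4),$$

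and the same bound holds for $\mathrm{Var}\,\mathbb E[\phi\mid y]$.

The variance divided by $D^4$ is thus at most $C(\gamma+\gamma^2)$, where

$$\gamma=\frac{1+\sqrt p/D^2}k\le\frac{1+C\varepsilon^{-2}\sqrt N}k.$$

Take $k$ to be a large constant multiple of $1+\sqrt N$. Chebyshev's inequality then gives the required accuracy for all $m^2$ pairs $(a,b)$ with probability at least $7/8$. Proposition 7 completes the proof of (b). ∎
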